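# THE NOISE FLOOR OF MULTINORMSTEP: SHARP BOUNDS AT EVERY MOMENTUM AND SCALE

Claude

*Autonomous unpublished manuscript*

## Abstract

MultiNormStep (MN-step) passes a heavy-ball buffer with momentum $\gamma$ through a sigmoid or log link of scale $\lambda$. Its convergence theorem assumes gradients bounded by $G$ and leaves a residual $G\sigma/(1-\gamma)^{3/2}$. We determine the true size of the residual. Without bounded gradients, and for both the coordinate and the spectral update, the average gradient norm falls to $\kappa\sigma^2/((1+\gamma)\lambda)$ at a dimension-free $O(T^{-1/4})$ rate. Here $\kappa=1$ for the sigmoid link and $\kappa=1/2$ for the log link, and the constant is best possible for every $\gamma$. We then give one formula for the worst-case floor, tight up to absolute constants, at every momentum, scale, dimension and noise moment $p\in(1,2]$. In high dimension, momentum does not reduce the order of the sigmoid floor when the variance is finite, and it can *raise* the floor under heavier tails. Finally, for bounded links with the online RMS scale used in practice, we show that the floor has order $\sqrt d\,\sigma(1-\gamma)^{1-1/p}$.

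## 1 Introduction

Several recent optimizers accumulate gradients in a buffer and apply a saturating map to its coordinates or singular values. MN-step (Anonymous, 2026) derives two such maps from steepest descent over an Orlicz ball. Writing $P_\lambda$ for the map at scale $\lambda$, the iteration is

$$m_t=\gamma m_{t-1}+g_t,\qquad x_{t+1}=x_t-\eta P_\lambda(m_t),\qquad m_0=0.\tag{1}$$

Put $\alpha=1-\gamma$. For an $L$-smooth objective with initial gap $\Delta$, gradient bound $G$ and noise variance $\sigma^2$, the main theorem of that paper states

$$\frac1T\sum_{t=1}^T\mathbb E\|P_\lambda(\nabla f(x_t))\|^2\le\frac{2}{\alpha^2}\sqrt{\frac{L\Delta(G^2+\sigma^2)}{T}}+\frac{G\sigma}{\alpha^{3/2}}.\tag{2}$$

The paper argues that a residual is unavoidable but proves no lower bound. It also leaves the online choice of $\lambda$ to future work.

The strongest earlier guarantee we know for (1) is that of Feoktistov et al. (2026), which needs no gradient bound and covers matrices. For the sigmoid link it yields a floor of order $\sigma\sqrt\alpha+\sigma^2/\lambda$ on the gradient norm. This does not vanish as $\lambda\to\infty$, although (1) then becomes heavy-ball SGD, which has no floor. It also blows up as $\lambda\to0$, and it requires finite variance. Table 1 compares it with the true floor.

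**Table 1:** Order of the floor on $\|\nabla f\|$ for the sigmoid link in dimension $d$. The noise has $p$-th moment at most $\sigma^p$, and $S=\sigma/(\lambda\alpha^{1/p})$.

| result | $S\le1$ | $1\le S\le\sqrt d$ | $S\ge\sqrt d$ |
|---|---|---|---|
| Feoktistov et al., $p=2$, upper bound | $\sigma\sqrt\alpha$ | $\sigma^2/\lambda$ | $\sigma^2/\lambda$ |
| **this paper**, $p=2$, tight | $\sigma^2/\lambda$ | $\sigma^2/\lambda$ | $\sigma\sqrt{d\alpha}$ |
| **this paper**, $1<p\le2$, tight | $\sigma^p/\lambda^{p-1}$ | $\alpha^{1-2/p}\sigma^2/\lambda$ | $\sqrt d\,\sigma\alpha^{1-1/p}$ |

**Contributions.**

- **A guarantee with the best constant.** We replace (2) by a dimension-free bound with floor $\kappa\sigma^2/((1+\gamma)\lambda)$. A suitable $\lambda$ then gives the optimal $\varepsilon^{-4}$ complexity at any fixed momentum (§3.2).
- **The floor in every regime.** Our upper and lower bounds match in $\gamma,\lambda,\sigma,d$ and $p$ simultaneously, for both links. The lower bounds hold on convex objectives, at every iterate, for every nonincreasing step schedule (§3.3).
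- **The deployed scale.** We analyze the online, group-wise $\lambda$ directly and give matching bounds on its floor (§3.4).

## 2 Related Work

**Nonlinear maps of the momentum.** Zhang et al. (2020) analyze momentum clipping under bounded noise. Pethick et al. (2025) obtain order-optimal rates for clipping with a momentum estimator. Feoktistov et al. (2026) treat general strongly convex regularizers and bound a conjugate stationarity measure up to a residual $\alpha\sigma^2$, which is the source of the first row of Table 1. They remove the residual by sending $\gamma$ to one, as do the analyses of normalized and sign methods (Cutkosky & Mehta, 2020; Liu & Zhou, 2025; Yu et al., 2026). These results do not identify the error at a given momentum.

**Stochastic bias.** Koloskova et al. (2023) prove that norm-clipped SGD with threshold $c$ and no momentum has a floor of order $\min\{\sigma,\sigma^2/c\}$. Our lower bounds adapt their rare-spike noise. Nekrasova et al. (2026) give a heavy-tailed lower bound at a fixed clipping level. Tao et al. (2026) prove lower bounds for sign descent with momentum, driving all noisy coordinates by one scalar process, as we also do. Non-convergence of Muon at fixed momentum under asymmetric noise is due to Do, Dereich and Jentzen (see Li & Tan, 2026). None of these results describes how a finite scale interacts with momentum and dimension.

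**Energy methods.** Adding a kinetic energy of the buffer to the objective is the idea behind Hamiltonian descent (Maddison et al., 2018; Williamson & Stillfjord, 2024) and Lion-$\mathcal K$ (Chen et al., 2024). Our Lemma 4 is a discrete stochastic form of it. Lemma 1 is the coupling argument of Hoffman & Wielandt (1953), and Lemma 5 uses the corrector technique of stochastic approximation (Benveniste et al., 1990). The sharp constant comes from combining these tools with a new alignment inequality, Lemma 3.

## 3 Method: The Orlicz Step at Fixed Momentum

### 3.1 Preliminaries and motivation

**Vector and matrix faces.** The parameter is a list of matrix blocks, with a coordinate counted as a $1\times1$ block. This covers the vector face, the matrix face and any mixture of the two. The norm $\|\cdot\|$ is Euclidean (Frobenius). We write $s_1(u),\dots,s_d(u)$ for the singular values of all blocks of $u$, so on the vector face $d$ is the number of coordinates. For an odd function $\varphi$, let $\varphi[u]$ apply $\varphi$ to the singular values while keeping the singular vectors. Given a link $h$, set

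$$\psi(s)=\operatorname{sign}(s)h(|s|),\qquad P_\lambda(u)=\lambda\,\psi[u/\lambda].$$

**Links.** For $\kappa>0$, call $h$ *$\kappa$-admissible* if it is concave on $[0,\infty)$ and

$$\frac{s}{1+\kappa s}\le h(s)\le s.$$

Such a link is nondecreasing, subadditive and 1-Lipschitz, and $h(s)/s$ is nonincreasing. The sigmoid link $s/(1+s)$ has $\kappa=1$, and the log link $\ln(1+s)$ has $\kappa=1/2$. The links $\tanh s$, $s/\sqrt{1+s^2}$ and $\min\{s,1\}$ are also 1-admissible.

**Assumption 1 (Smoothness).** *The gradient of $f$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$.*

**Assumption 2 (Unbiased noise with a $p$-th moment).** *Let $\mathbb E_{t-1}$ condition on the history up to $x_t$. For some $p\in(1,2]$, the noise $\xi_t=g_t-\nabla f(x_t)$ satisfies $\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}\|\xi_t\|^p\le\sigma^p$.*

We abbreviate $\nabla_t=\nabla f(x_t)$ and write $\mathbb A\,Y_t=\frac1T\sum_{t=1}^T\mathbb EY_t$. The letters $c,C$ denote positive absolute constants.

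**Where earlier bounds lose.** The proof of (2) treats all the noise in the buffer as error. However, the part of $P_\lambda(m_t)$ that is linear in the noise averages out. Only the curvature of the link creates a bias, and $\kappa$ measures that curvature.

### 3.2 Convergence

**Theorem 1 (Dimension-free rate to a sharp floor, both faces).** *Let $h$ be $\kappa$-admissible and let Assumptions 1–2 hold with $p=2$. Take any $\gamma\in[0,1)$, $\lambda>0$ and $0<\eta\le\alpha^2/(2L)$, and put*

$$e_T^2=\frac{\alpha\Delta}{\eta T}+\frac{L\eta\sigma^2}{\alpha}.$$

*Then (1) satisfies*

$$\boxed{\ \mathbb A\|\nabla_t\|\le\frac{\kappa\sigma^2}{(1+\gamma)\lambda}+7e_T+\frac{22\kappa e_T^2}{\alpha\lambda}\ }\tag{3}$$

*and*

$$\mathbb A\|P_\lambda(\nabla_t)\|^2\le C\left(\frac{e_T^2}{\alpha}+\min\Big\{\sigma^2,\frac{\kappa^2\sigma^4}{\alpha\lambda^2}\Big\}\right).\tag{4}$$

*The step $\eta=\min\{\alpha^2/(2L),\ (\alpha/\sigma)\sqrt{\Delta/(LT)}\}$ gives $e_T^2\le2\sigma\sqrt{L\Delta/T}+2L\Delta/(\alpha T)$.*

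Inequality (4) uses the same criterion as (2). The bound (2) is informative only when it is below $G^2$, which forces $\sigma\le G$ and $L\Delta/T\le G^2$. Throughout that range, the tuned bound (4) is at most a constant times (2). Its floor is free of $G$, stays bounded as $\gamma\to1$, and is quartic rather than linear in small $\sigma$.

**Corollary 1 (Optimal complexity at any momentum).** *In Theorem 1, let $0<\varepsilon\le\sigma\sqrt\alpha$ and $\lambda\ge2\kappa\sigma^2/\varepsilon$, and use the tuned step. Then $\mathbb A\|\nabla_t\|\le\varepsilon$ whenever $T\ge CL\Delta\sigma^2/\varepsilon^4$.*

*Proof.* The first term of (3) is at most $\varepsilon/2$. Moreover $e_T^2\le4\varepsilon^2/\sqrt C$ for $C\ge1$, and $\kappa/(\alpha\lambda)\le1/(2\varepsilon)$. The other two terms therefore total at most $\varepsilon/2$ when $C$ is large. □

This matches the oracle lower bound of Arjevani et al. (2023), with one sample per step and a constant independent of $\gamma$ and $d$. Theorem 1 is proved in App. A.1.

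### 3.3 The floor in every regime

We say that the method is *trapped at level $F$* if there are a vector $\mu$ with $\|\mu\|\ge F$ and an i.i.d. two-point noise obeying Assumption 2 with the following property. For each $\zeta\in(0,1)$ there is $B<\infty$ such that, for all $L,\bar\eta>0$, one can choose a convex $L$-smooth $f$ and a starting point for which:

- $\|\nabla f\|\le\|\mu\|$ everywhere, and $f(x_1)-\inf f=\|\mu\|^2/(2L)+B\bar\eta$;
- with probability at least $1-\zeta$, we have $\nabla f(x_t)=\mu$ for all $t$, under every step schedule $\bar\eta\ge\eta_1\ge\eta_2\ge\dots\ge0$.

Every $L$-smooth function with gradient $\mu$ at $x_1$ has gap at least $\|\mu\|^2/(2L)$. For small steps, the gap above is thus essentially the least possible.

**Theorem 2 (The worst-case floor, both maps, both faces).** *Let $h$ be the sigmoid or log link. For $p\in(1,2]$, $d\ge1$, $\gamma\in[0,1)$ and $\lambda,\sigma>0$, define*

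$$\boxed{\ \mathfrak F=\alpha\lambda\,\min\{S^p,S\}\,\frac{\sqrt d\;h(S/\sqrt d)}{h(S)},\qquad S=\frac{\sigma}{\lambda\alpha^{1/p}}.\ }\tag{5}$$

*(a) Under Assumptions 1–2, the step $\eta=\eta_0/\sqrt T$ with any fixed $\eta_0>0$ gives*

$$\mathbb A\|\nabla_t\|\le C\,\mathfrak F+O(T^{-1/2})\qquad(T\to\infty).$$

*The constant in $O(\cdot)$ depends only on $p,d,\gamma,\lambda,\sigma,L,\Delta,\eta_0$.*

*(b) The method is trapped at level $c\,\mathfrak F$.*

*(c) If $p=2$ and $7S^{2/3}<1$, it is trapped at level*

$$(1-7S^{2/3})\,\frac{\kappa\sigma^2}{(1+\gamma)\lambda},$$

*with $\kappa=1$ for the sigmoid link and $\kappa=1/2$ for the log link.*

Letting $S\to0$ in (c) shows that the constant $\kappa/(1+\gamma)$ in (3) cannot be lowered, for either link and any $\gamma$.

**Momentum cannot replace scale.** For the sigmoid link and $p=2$, (5) has order $\min\{\sigma^2/\lambda,\ \sigma\sqrt{d\alpha}\}$. A dimension-free guarantee of accuracy $\varepsilon$ therefore needs $\lambda\gtrsim\sigma^2/\varepsilon$, as in Corollary 1, however the momentum is chosen.

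**Momentum can hurt.** For $p<2$, the sigmoid floor in the middle column of Table 1 grows as $\gamma\to1$. It rises by a factor of order $d^{1-p/2}$ before it starts to fall.

**The log link gains at most a logarithm.** Up to constants, its floor is the sigmoid floor multiplied by $1$, by $1/\ln(1+S)$, and by $\ln(1+S/\sqrt d)/\ln(1+S)$ in the three regimes.

The proofs are in App. A.2 and App. A.3.

### 3.4 The online scale

The deployed optimizer partitions the blocks into groups, such as the rows or tensors of the vector face. With an EMA coefficient $\beta\in[0,1)$, group $j$ uses

$$\lambda_{t,j}^2=\sum_{k=0}^{t-1}\pi_{t,k}\,\mathrm{RMS}(g_{t-k,j})^2,\qquad\pi_{t,k}=\frac{(1-\beta)\beta^k}{1-\beta^t},\qquad x_{t+1,j}=x_{t,j}-\eta\,\psi[m_{t,j}/\lambda_{t,j}].\tag{6}$$

We take $h$ to be the sigmoid link or the clipped log link $\min\{1,\ln(1+s)\}$. When $\lambda_{t,j}=0$, we use the limit of the update as the scale decreases to zero.

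**Theorem 3 (Online scale, any pooling).** *(a) Let Assumptions 1–2 hold and let $\alpha\le(1-\beta)^{1-p/2}$. For every $\eta>0$ and every partition, (6) satisfies*

$$\mathbb A\|\nabla_t\|\le10\sqrt d\,\sigma\alpha^{1-1/p}+\frac{4\Delta}{\eta T}+\frac{4\sqrt{2dL\Delta}}{\alpha T}+L\eta d\Big(\frac6\alpha+\frac{2\alpha}{1-\beta}\Big).$$

*(b) On the vector face with at least two groups, for all $\gamma,\beta\in[0,1)$ and $\sigma>0$, (6) is trapped at level $c\sqrt d\,\sigma\alpha^{1-1/p}$.*

The condition in (a) always holds when $p=2$. It holds for every $p$ at the default values $\gamma=0.9$, $\beta=0.95$. For fixed $\beta$ and $d$, choosing $\alpha=T^{-p/(3p-2)}$ and $\eta=T^{-(2p-1)/(3p-2)}$ removes the floor and gives the rate $O(T^{-(p-1)/(3p-2)})$. Part (a) adapts the normalized-momentum argument of Cutkosky & Mehta (2020). The proof is in App. A.4.

*Remark 1 (Scope).* The constant in (3) is shown to be attained in the limit $S\to0$. Elsewhere our floors are tight up to absolute constants. The transient in Theorem 2(a) is not dimension-free. Theorem 3 does not cover the unclipped log link, and, as in (2), weight decay is omitted.

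## 4 Conclusion

The noise floor of MN-step is real, and (5) gives its size for both links and both faces. Under finite variance it is at most $\kappa\sigma^2/((1+\gamma)\lambda)$, so a large enough scale yields the optimal complexity at any momentum. With the RMS rule and a bounded link, the floor is instead set by the momentum and the dimension. The unclipped log link with an online scale remains open.

## References

Anonymous. MultiNormStep: Leaving the corner of steepest descent. Submission to ICLR 2027, 2026.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

L. Chen, B. Liu, K. Liang, and Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. In *ICLR*, 2024.

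A. Cutkosky and H. Mehta. Momentum improves normalized SGD. In *ICML*, 2020.

D. Feoktistov, T. Belinsky, A. Veprikov, A. Zainullin, and A. Beznosikov. Softsign: Smooth sign in your optimizer for better parameter heterogeneity handling. arXiv:2605.31371, 2026.

A. Hoffman and H. Wielandt. The variation of the spectrum of a normal matrix. *Duke Mathematical Journal*, 20:37–39, 1953.

A. Koloskova, H. Hendrikx, and S. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. In *ICML*, 2023.

P. Li and V. Tan. Last-iterate stationarity of Muon with finitely many Newton–Schulz iterations. arXiv:2610.34158, 2026.

Z. Liu and Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. In *ICLR*, 2025.

C. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, and A. Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.

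A. Nekrasova et al. Weak-$L^\alpha$ noise, strong guarantees: Gradient clipping under affine heavy tails. arXiv:2610.28107, 2026.

T. Pethick, W. Xie, M. Erdogan, K. Antonakopoulos, A. Silveti-Falls, and V. Cevher. Generalized gradient norm clipping & non-Euclidean $(L_0,L_1)$-smoothness. arXiv:2506.01913, 2025.

A. Rodomanov and Y. Nesterov. Smoothness parameter of power of Euclidean norm. *Journal of Optimization Theory and Applications*, 185:303–326, 2020.

H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

M. Williamson and T. Stillfjord. Almost sure convergence of stochastic Hamiltonian descent methods. arXiv:2406.16649, 2024.

D. Yu, H. Tao, Y. Wan, L. Luo, and L. Zhang. Sign-based optimizers are effective under heavy-tailed noise. arXiv:2602.07425, 2026.

B. Zhang, J. Jin, C. Fang, and L. Wang. Improved analysis of clipping algorithms for non-convex optimization. In *NeurIPS*, 2020.

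## A Proofs

Replacing $(f,g_t,\eta)$ by $(f/\lambda,g_t/\lambda,\lambda\eta)$ leaves the iterates of (1) unchanged and divides $L,\Delta,\sigma$ by $\lambda$. In App. A.1–A.3 we therefore take $\lambda=1$ and write $P=P_1$.

### A.1 Convergence of the Orlicz step (Theorem 1)

**Key geometric properties.** Define the kinetic energy and the dissipation by

$$K(u)=\sum_i\int_0^{s_i(u)}h(s)\,ds,\qquad D(u)=\langle u,P(u)\rangle=\sum_is_i(u)\,h(s_i(u)).$$

**Lemma 1 (Reduction to scalars).** *For any parameters $y,z$ there is a positive measure $\nu$ on $\mathbb R^2$, of mass at most $2d$, such that*

$$\langle\varphi[y],\chi[z]\rangle=\int\varphi(s)\chi(s')\,d\nu,\qquad\sum_i\vartheta(s_i(y))=\int\vartheta(s)\,d\nu,\qquad\sum_i\vartheta(s_i(z))=\int\vartheta(s')\,d\nu$$

*for all odd $\varphi,\chi$ and all even $\vartheta$ with $\vartheta(0)=0$. In particular, $\|y-z\|^2=\int(s-s')^2d\nu$.*

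*Proof.* It suffices to treat one block and add the resulting measures. The symmetric matrix $\hat y=\begin{pmatrix}0&y\\y^\top&0\end{pmatrix}$ has eigenvalues $\pm s_i(y)$, possibly with additional zeros. It satisfies $\varphi(\hat y)=\widehat{\varphi[y]}$ for odd $\varphi$, and $\operatorname{tr}(\hat y\hat z)=2\langle y,z\rangle$.

Take orthonormal eigenbases $(e_i)$ of $\hat y$ and $(e'_j)$ of $\hat z$. Put mass $\frac12\langle e_i,e'_j\rangle^2$ at the corresponding pair of eigenvalues. Expanding the trace gives the first identity. The other two hold because the matrix $(\langle e_i,e_j'\rangle^2)$ is doubly stochastic. Finally, discard the mass at the origin. Each of the sets $\{s\ne0\}$ and $\{s'\ne0\}$ has mass at most $d$. □

**Lemma 2 (Properties of the map).** *For a $\kappa$-admissible link:*

*(a) $P$ is 1-Lipschitz, and $0\le K(z)-K(y)-\langle P(y),z-y\rangle\le\frac12\|z-y\|^2$.*

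*(b) For all $u$,*

$$\|P(u)\|^2\le D(u),\qquad\|u\|h(\|u\|)\le D(u),\qquad\|u-P(u)\|\le\kappa D(u),\qquad K(u)-K(\gamma u)\ge\tfrac\alpha2D(u).$$

*(c) For all $a,b$, we have $\langle a,P(a+b)\rangle\ge D(a)-2\|b\|\,\|P(a)\|$.*

*Proof.* (a) By Lemma 1, $\|P(y)-P(z)\|^2=\int(\psi(s)-\psi(s'))^2d\nu$ and

$$K(z)-K(y)-\langle P(y),z-y\rangle=\int\!\!\int_s^{s'}(\psi(v)-\psi(s))\,dv\,d\nu.\tag{7}$$

Both claims follow because $\psi$ is nondecreasing and 1-Lipschitz.

(b) Sum the following scalar facts over the singular values:

- $h(s)^2\le sh(s)$;
- $sh(s)\ge s^2h(\|u\|)/\|u\|$ for $0\le s\le\|u\|$;
- $0\le s-h(s)\le\kappa sh(s)$;
- $\int_{\gamma s}^sh\ge\frac{h(s)}s\int_{\gamma s}^sv\,dv=\frac{1-\gamma^2}2sh(s)$.

For the third claim we also bound the $\ell_2$ norm by the $\ell_1$ norm.

(c) We claim that $s(\psi(s')-\psi(s))\ge-2|\psi(s)||s'-s|$. By symmetry assume $s>0$. The case $s'\ge s$ is immediate. For $0\le s'<s$, use $h(s')\ge s'h(s)/s$. For $s'<0$, use $h(|s'|)\le h(s)(1+|s'|/s)$. Now integrate against the measure for the pair $(a,a+b)$ and apply Cauchy–Schwarz. □

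The next lemma separates the term linear in the noise $b$ from the bias.

**Lemma 3 (Pointwise alignment).** *With $r=\|a\|$, define*

$$w(a)=\frac{\kappa r}{1+\kappa r},\qquad Q(a)=(1-w(a))\,a-w(a)P(a),\qquad\omega(a,b)=\min\{w(a)\|b\|^2,\,2r\|b\|\}.$$

*Then $Q$ is 2-Lipschitz, and*

$$\langle a,P(a+b)\rangle\ge\frac{r^2}{1+\kappa r}+\langle Q(a),b\rangle-\omega(a,b),\tag{8}$$

$$\langle a,P(a+b)\rangle\ge\tfrac12D(a)+\langle Q(a),b\rangle-9\,\omega(a,b).\tag{9}$$

*Proof. Step 1: the quadratic error.* Put $m=a+b$ and $u=P(m)$. By Lemma 2(a,b),

$$r^2+\langle a,b\rangle-\langle a,u\rangle=\langle a,m-u\rangle\le\kappa r\langle m,u\rangle\le\kappa r\big(\langle a,u\rangle+\langle b,P(a)\rangle+\|b\|^2\big).$$

Solving for $\langle a,u\rangle$ gives (8) with $w(a)\|b\|^2$ in place of $\omega$.

*Step 2: the linear error.* For $0\le s\le r$, both $(1-w(a))s$ and $w(a)h(s)$ lie in $[0,h(s)]$. Hence $\|Q(a)\|\le\|P(a)\|\le r$. Also $\langle a,u\rangle\ge D(a)-r\|b\|$ and $D(a)\ge r^2/(1+\kappa r)$. This gives (8) with $2r\|b\|$ in place of $\omega$. Together with Step 1, it proves (8).

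*Step 3: the second inequality.* If $\kappa r\le1$, then (9) follows from (8) and $D(a)\le r^2$. Otherwise $w(a)>1/2$, and Lemma 2(c) gives

$$\langle a,u\rangle-\langle Q(a),b\rangle\ge D(a)-3\|b\|\|P(a)\|.$$

The subtracted term is at most $\min\{\frac12D(a)+\frac92\|b\|^2,\ 3r\|b\|\}\le\frac12D(a)+9\omega$.

*Step 4: the Lipschitz bound.* Let $\|a\|\le\|a'\|$, and write $w=w(a)$ and $w'=w(a')$. Then

$$Q(a)-Q(a')=(1-w')(a-a')-w'(P(a)-P(a'))-(w-w')(a+P(a)).$$

The first two terms have total norm at most $\|a-a'\|$. The last has norm at most $2\kappa r(1+\kappa r)^{-2}\|a-a'\|\le\frac12\|a-a'\|$. □

**Signal, noise and drift.** Write $u_t=P(m_t)$ and $m_t=a_t+b_t$, where

$$a_t=\gamma a_{t-1}+\nabla_t,\qquad b_t=\gamma b_{t-1}+\xi_t,\qquad a_0=b_0=0.$$

The signal $a_t$ is known before $\xi_t$ is drawn. Its increment $\delta_t=a_t-a_{t-1}$ obeys $\delta_1=\nabla_1$ and $\delta_t=\gamma\delta_{t-1}+\nabla_t-\nabla_{t-1}$. Since $\|\nabla_1\|^2\le2L\Delta$, we obtain

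$$\nabla_t=\alpha a_t+\gamma\delta_t,\qquad\|\delta_t\|\le\gamma^{t-1}\sqrt{2L\Delta}+L\eta\sum_{j<t}\gamma^{t-1-j}\|u_j\|.\tag{10}$$

The map $y\mapsto\|y\|^{p-2}y$ is $(p-1)$-Hölder with constant $2^{2-p}$ (Rodomanov & Nesterov, 2020). Integrating along a segment gives $\|y+\xi\|^p\le\|y\|^p+p\|y\|^{p-2}\langle y,\xi\rangle+2^{2-p}\|\xi\|^p$. Therefore

$$\mathbb E_{t-1}\|b_t\|^p\le\gamma^p\|b_{t-1}\|^p+2^{2-p}\sigma^p,\qquad\mathbb E\|b_t\|^p\le V:=\frac{2^{2-p}\sigma^p}{1-\gamma^p}.\tag{11}$$

For $p=2$ all these variables are square integrable, by induction on $t$. Integrability for $p<2$ is checked in App. A.2.

**Lemma 4 (Update second moment without bounded gradients).** *Suppose $L\eta\le\alpha/2$ and $\mathbb E_{t-1}K(y+\xi_t)\le K(y)+\tau^2/2$ for all $y$. For $p=2$ this holds with $\tau=\sigma$, by Lemma 2(a). Then*

$$\mathbb A\|u_t\|^2\le\mathbb AD(m_t)\le U^2:=\frac2\alpha\Big(\tau^2+\frac{2\Delta}{\eta T}\Big),\qquad\bar\delta:=(\mathbb A\|\delta_t\|^2)^{1/2}\le\sqrt{\frac{2L\Delta}{\alpha T}}+\frac{L\eta U}\alpha.$$

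*Proof.* Summing the smoothness inequality along the iterates gives

$$\mathbb A\langle\nabla_t,u_t\rangle\le\frac\Delta{\eta T}+\frac{L\eta}2\mathbb A\|u_t\|^2.\tag{12}$$

By convexity of $K$, $\langle\nabla_t,u_t\rangle\ge K(m_t)-K(\gamma m_{t-1}+\xi_t)$. The hypothesis and Lemma 2(b) then give

$$\mathbb E\langle\nabla_t,u_t\rangle\ge\tfrac\alpha2\mathbb ED(m_t)+\mathbb EK(\gamma m_t)-\mathbb EK(\gamma m_{t-1})-\tfrac{\tau^2}2.$$

Telescope, using $K\ge0$ and $K(0)=0$, and compare with (12). Since $\|u_t\|^2\le D(m_t)$, we get $\frac\alpha4\mathbb AD(m_t)\le\Delta/(\eta T)+\tau^2/2$. The bound on $\bar\delta$ follows from (10) by Minkowski's inequality. □

**Lemma 5 (Decoupling signal and noise).** *Put $J=\alpha^{-1}\mathbb A\big(\|\delta_t\|\|b_{t-1}\|\big)$.*

*(a) We have $|\mathbb A\langle Q(a_t),b_t\rangle|\le2J$.*

*(b) Let $\Omega(a,z)$ be concave and nondecreasing in $z\ge0$, with*

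$$0\le\Omega(a,z)\le\ell(a)z,\qquad|\Omega(a,z)-\Omega(a',z)|\le2z^{1/p}\|a-a'\|.$$

*Then $\mathbb A\,\Omega(a_t,\|b_t\|^p)\le V\,\mathbb A\ell(a_t)+2J$.*

*Proof.* (a) The numbers $z_t=\mathbb E\langle Q(a_t),b_t\rangle=\gamma\mathbb E\langle Q(a_t),b_{t-1}\rangle$ satisfy $z_0=0$ and

$$|z_t|\le\gamma|z_{t-1}|+2\mathbb E\|\delta_t\|\|b_{t-1}\|.$$

Summing over $t$ proves the claim.

(b) Define the corrector $H(a,b)=\sum_{j\ge1}\Omega(a,\gamma^{jp}\|b\|^p)$. Conditional Jensen, (11) and subadditivity of $\Omega(a_t,\cdot)$ give

$$\begin{aligned}\mathbb E_{t-1}\big[\Omega(a_t,\|b_t\|^p)+H(a_t,b_t)\big]&\le\sum_{j\ge0}\Omega\big(a_t,\ \gamma^{(j+1)p}\|b_{t-1}\|^p+\gamma^{jp}2^{2-p}\sigma^p\big)\\&\le H(a_t,b_{t-1})+V\ell(a_t).\end{aligned}$$

The Lipschitz hypothesis gives $H(a_t,b_{t-1})\le H(a_{t-1},b_{t-1})+\frac2\alpha\|\delta_t\|\|b_{t-1}\|$. Take expectations and telescope, using $H\ge0$ and $H(0,0)=0$. □

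**Main result.** Define

$$R=\frac1\alpha\Big(\frac\Delta{\eta T}+\frac{L\eta U^2}2+\bar\delta U\Big)+4J,\qquad r_t=\|a_t\|,\qquad\bar r=\mathbb Ar_t,\qquad X=\mathbb AD(a_t).$$

By (10), (12) and Cauchy–Schwarz,

$$\mathbb A\langle a_t,u_t\rangle\le R-4J,\qquad\mathbb A\|\nabla_t\|\le\alpha\bar r+\bar\delta.\tag{13}$$

*Proof of Theorem 1. Step 1: the transient.* The step restriction gives $2L\Delta/(\alpha T)\le\alpha\Delta/(\eta T)$, and hence $L\eta U^2\le2e_T^2$. Lemma 4 now yields

$$\bar\delta\le2e_T,\qquad\alpha\bar\delta U\le\sqrt{2\cdot\frac{\alpha\Delta}{\eta T}\cdot L\eta U^2}+L\eta U^2\le4e_T^2.$$

Since $V\le U^2$, we also have $\alpha^2J\le\alpha\bar\delta\sqrt V\le4e_T^2$. Therefore $\alpha^2R\le(1+1+4+16)e_T^2=22e_T^2$.

*Step 2: the bias.* Let $\Omega(a,z)=\min\{w(a)z,\,2\|a\|\sqrt z\}$. As a function of $\|a\|$ it is concave, nondecreasing, and between $0$ and $2\|a\|\sqrt z$. It is therefore $2\sqrt z$-Lipschitz in $a$. Lemma 5(b) applies with $\ell=w$ and gives

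$$\mathbb A\,\omega(a_t,b_t)\le V\,\mathbb Aw(a_t)+2J.\tag{14}$$

*Step 3: the gradient norm.* Average (8) and use (13), (14) and Lemma 5(a) to obtain

$$\mathbb A\,\frac{r_t^2-\kappa Vr_t}{1+\kappa r_t}\le R.$$

The function being averaged equals $r/\kappa-(\kappa^{-2}+V)\frac{\kappa r}{1+\kappa r}$, which is convex in $r\ge0$. Jensen's inequality gives $\bar r^2\le R+\kappa(V+R)\bar r$, so

$$\bar r\le\kappa V+\kappa R+\sqrt R.$$

Insert this in (13). Since $\alpha V=\sigma^2/(1+\gamma)$ and $\sqrt{22}+2<7$, we obtain (3).

*Step 4: the map norm.* Averaging (9) in the same way gives $X\le10R+18V\,\mathbb Aw(a_t)$. We have $w(a)\le1$ and $w(a)^2\le\kappa^2D(a)$. Hence $X\le10R+18V\min\{1,\kappa\sqrt X\}$, which implies

$$X\le20R+324\min\{V,\kappa^2V^2\}.$$

Because $h(\alpha s)^2\le\alpha sh(s)$, (10) gives $\|P(\nabla_t)\|^2\le2\alpha D(a_t)+2\|\delta_t\|^2$. Step 1 and $V\le\sigma^2/\alpha$ now give (4). The bound for the tuned step follows by substitution. □

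### A.2 The upper bound in every regime (Theorem 2(a))

Both links are 1-admissible, and we take $\kappa=1$ in this subsection. Put

$$N=S\sqrt d\,h(S/\sqrt d),\qquad\text{so that}\qquad Sh(S)\le N\le S^2.$$

The last factor in (5) thus lies in $[1,1+S]$. Also $V\le2S^p$.

*Step 1: the transient.* Let $q=p/(p-1)\ge2$. Both links satisfy $h(s)\le\ln(1+s)\le s^{p-1}/(p-1)$. Consequently, for a constant $C_{p,d}$,

$$\|P(m)\|\le C_{p,d}\|m\|^{p-1},\qquad\|P(m)\|^q\le C_{p,d}D(m).$$

The first bound shows inductively that $m_t\in L^p$ and $u_t,\nabla_t,a_t\in L^q$. All expectations in App. A.1 are therefore finite.

Next, $|\psi(v)-\psi(s)|\le2h(|v-s|)$. By (7) and Hölder's inequality for $\nu$,

$$K(y+\xi)-K(y)-\langle P(y),\xi\rangle\le\tfrac2{p-1}(2d)^{1-p/2}\|\xi\|^p.$$

So for large $T$, Lemma 4 applies with a $\tau$ independent of $T$. It gives $U=O(1)$, $\mathbb A\|u_t\|^q=O(1)$ and $\bar\delta=O(T^{-1/2})$.

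To bound $J$, insert (10). The initial term contributes $O(1/T)$, by (11). By the Hölder and Minkowski inequalities, the sum contributes at most $L\eta\alpha^{-2}V^{1/p}(\mathbb A\|u_t\|^q)^{1/q}=O(T^{-1/2})$. Hence $R=O(T^{-1/2})$. By (13), it remains to prove $\alpha\bar r\le C\mathfrak F+O(R)$.

*Step 2: the case $S^p\le1/8$.* We have $\omega(a,b)\le\Omega(a,\|b\|^p)$ for $\Omega(a,z)=2\|a\|\min\{z,z^{1/p}\}$. Apply Lemma 5 with $\ell(a)=2\|a\|$. Then (8), (13) and Jensen's inequality give

$$\frac{\bar r^2}{1+\bar r}\le R+4S^p\bar r.$$

As $4S^p\le1/2$, this implies $\bar r^2\le2R+(2R+8S^p)\bar r$. Therefore

$$\bar r\le8S^p+2R+\sqrt{2R}\le9S^p+(2+S^{-p})R.$$

This suffices, since $\alpha S^p\le\mathfrak F$.

*Step 3: the case $S^p>1/8$.* Note that $\|b\|\le S+\min\{S^{1-p}\|b\|^p,\|b\|\}$. Apply Lemma 5(b) to $\Omega(a,z)=2\|P(a)\|\min\{S^{1-p}z,z^{1/p}\}$, with $\ell(a)=2S^{1-p}\|P(a)\|$. Together with Lemma 2(c) and (13), it gives

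$$X\le R+6S\,\mathbb A\|P(a_t)\|.$$

Put $y=S/\sqrt d$. Treating $s\le y$ and $s>y$ separately shows that $h(s)^2\le h(y)^2+sh(s)h(y)/y$. Summing over singular values yields $S^2\|P(a)\|^2\le N^2+ND(a)$. Thus

$$X\le R+6\sqrt{N(N+X)}\le R+18N+\tfrac12(N+X),$$

and so $X\le2R+37N$. Lemma 2(b) implies $\|a\|\le S+D(a)/h(S)$. Since $S\le N/h(S)$,

$$\bar r\le\frac{38N+2R}{h(S)}.$$

In this case $\alpha N/h(S)\le8\mathfrak F$, which completes the proof. □

### A.3 Why the floor cannot be lowered (Theorem 2(b,c))

**Lemma 6 (An uphill drift is a trap).** *Fix $\mu\ne0$ and an i.i.d. two-point noise obeying Assumption 2. Feed the method the inputs $g_t=\mu+\xi_t$, and let $u_t$ be its update directions. If $\frac1k\sum_{t\le k}\langle\mu,u_t\rangle$ converges almost surely to a negative number, then the method is trapped at level $\|\mu\|$.*

*Proof.* The partial sums of $\langle\mu,u_t\rangle$ are almost surely bounded above. Choose $B\ge0$ so that all of them are at most $B$ with probability at least $1-\zeta$. On this event, Abel summation gives $\sum_{t\le k}\eta_t\langle\mu,u_t\rangle\le B\bar\eta$ for every $k$ and every permitted schedule.

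Let $f(x)=\chi(\langle\mu,x\rangle/\|\mu\|)$, where $\chi'(s)=\min\{\|\mu\|,(\|\mu\|+Ls)_+\}$ and $\min\chi=0$. This function is convex and $L$-smooth. On the half-space $\langle\mu,x\rangle\ge0$ it equals $\|\mu\|^2/(2L)+\langle\mu,x\rangle$ and has gradient $\mu$. Start at a point with $\langle\mu,x_1\rangle=B\bar\eta$. By induction, on the event above the iterates never leave the half-space. □

**Spike noise.** We use only the $d$ diagonal entries of the blocks, on which $P$ acts coordinatewise. For $\rho\in(0,1)$, let $I_t$ be i.i.d. Bernoulli variables of mean $\rho\alpha$. Give $n$ coordinates the common noise $M(I_t-\rho\alpha)$. Assumption 2 holds if

$$2\rho(M\sqrt n)^p\le S^p,\qquad\text{or, when }p=2,\quad\rho M^2n\le S^2.\tag{15}$$

Extend $(I_t)$ to negative times and put $Z=\sum_{k\ge0}\gamma^kI_{-k}$. By subadditivity of roots,

$$\mathbb EZ=\rho,\qquad\mathbb EZ^{1/2}\le2\rho,\qquad\mathbb EZ^{1/4}\le4\rho.\tag{16}$$

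A noisy coordinate with gradient $\alpha\theta$ has stationary buffer $MZ-y$, where $y=\rho M-\theta$. The actual buffer differs from the stationary process by $O(\gamma^t)$. By the ergodic theorem, the limit in Lemma 6 is therefore the stationary value of $\mathbb E\langle\mu,P(m)\rangle$. We make this value negative.

*Step 1: one noisy coordinate.* Take $\kappa=1$ for the sigmoid link and $\kappa=1/2$ for the log link. In both cases $\psi'$ is $2\kappa$-Lipschitz and $s-h(s)\ge\kappa s^2/(1+s)$. The first fact gives, for $y,z\ge0$,

$$\psi(z-y)\le-y+\kappa y^2+h(z)+2\kappa yz.$$

The second fact and subadditivity of $h$ give

$$\mathbb Eh(MZ)\le\rho\alpha\sum_{k\ge0}h(M\gamma^k)\le\rho M-\frac{\kappa\rho M^2}{(1+\gamma)(1+M)}.$$

For $0<\theta\le\rho M$ we have $0\le y\le\rho M$, and so

$$\mathbb E\psi(MZ-y)\le\theta-\theta^*,\qquad\theta^*:=\frac{\kappa\rho M^2}{1+\gamma}\Big(\frac1{1+M}-6\rho\Big)\le\rho M.$$

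With $n=1$, the method is thus trapped at level $\alpha\theta$ for every $\theta\in(0,\theta^*)$.

*Step 2: the sharp constant.* For $p=2$, choose $\rho=M=S^{2/3}$. Then (15) holds and $\theta^*>\frac{\kappa S^2}{1+\gamma}(1-7S^{2/3})$. Since $\alpha S^2=\sigma^2$, this proves (c).

*Step 3: part (b) for $S\le S_0:=2^{12}$.* Choose $M=1$ and $\rho=S^p/(24S_0^2)\le1/24$. Then (15) holds and $\theta^*\ge\rho/16$. This suffices, because $\mathfrak F\le\alpha(1+S_0)S^p$.

*Step 4: saturated coordinates.* Now let $S>S_0$. Set

$$\rho=2^{-10},\qquad1\le n\le(S/S_0)^2,\qquad M=S/\sqrt n,\qquad\theta=y=\rho M/2.$$

Then (15) holds and $y\ge2$. Both links satisfy $h(vs)\le3\sqrt v\,h(s)$ for $v,s\ge1$. Considering $z\le y/2$ and $z>y/2$ separately, we get

$$\psi(z-y)\le h(y/2)\big(-1+4\sqrt{2z/y}\big)\qquad(z\ge0).$$

By (16),

$$\mathbb E\psi(MZ-y)\le h(y/2)(-1+16\sqrt\rho)\le-\tfrac14h(y).$$

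If $d=1$, take $n=1$. The method is then trapped at level $\alpha y=\rho\mathfrak F/2$.

*Step 5: many small coordinates outweigh one large gradient.* If $d\ge2$, take $n=\min\{d-1,\lfloor(S/S_0)^2\rfloor\}$. The noisy coordinates contribute at most $-\frac\alpha4nyh(y)$ to $\mathbb E\langle\mu,P(m)\rangle$. There are two cases.

- If $n=d-1$, then $n\ge d/2$ and $h(y)\ge\frac\rho2h(S/\sqrt d)$. Hence $nyh(y)\ge\rho^2N/(4\sqrt2)$.
- Otherwise $n\ge S^2/(2S_0^2)$ and $yh(y)\ge1$. Hence $nyh(y)\ge N/(2S_0^2)$.

In both cases the contribution is at most $-c_1\alpha N$, for an absolute $c_1\in(0,1)$.

Give one further, noiseless coordinate the gradient $\alpha r$, where $r=c_1N/(4h(S))$, and give any remaining coordinates gradient zero. Since $h(S)\ge1/2$, we have $r\le S^2$, and so $h(r)\le h(S^2)\le2h(S)$. This coordinate contributes $\alpha rh(r)\le c_1\alpha N/2$. The total is negative, while $\|\mu\|\ge\alpha r=c_1\mathfrak F/4$. Lemma 6 proves (b). □

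### A.4 The online scale (Theorem 3)

Let $u_t$ be the update direction in (6). Both links satisfy $s/(1+s)\le h(s)\le1$, so $\|u_t\|\le\sqrt d$. Relations (10)–(12) remain valid.

*Step 1: tracking.* Since $\alpha m_t-\nabla_t=\alpha b_t-\gamma\delta_t$,

$$\mathbb A\|\alpha m_t-\nabla_t\|\le E:=2\sigma\alpha^{1-1/p}+\frac{\sqrt{2L\Delta}}{\alpha T}+\frac{L\eta\sqrt d}\alpha.$$

By (12),

$$\alpha\,\mathbb A\langle m_t,u_t\rangle\le W:=\frac{\Delta}{\eta T}+\frac{L\eta d}2+\sqrt d\,E.$$

*Step 2: the size of the scale.* Every $\lambda_{t,j}$ is at most $\Lambda_t=(\sum_k\pi_{t,k}\|g_{t-k}\|^2)^{1/2}$. The weights $\pi_{t,k}$ form a geometric law conditioned on $k<t$, so $\sum_k\pi_{t,k}k^2\le2/(1-\beta)^2$. Moreover,

$$\sum_k\pi_{t,k}^{p/2}=\frac{(1-\beta)^{p/2}}{1-\beta^{p/2}}\cdot\frac{1-\beta^{tp/2}}{(1-\beta^t)^{p/2}}\le2(1-\beta)^{p/2-1}.$$

Split $g$ into gradient and noise by Minkowski's inequality. For the gradient, use $\|\nabla_{t-k}\|\le\|\nabla_t\|+kL\eta\sqrt d$. For the noise, bound the $\ell_2$ sum by the $\ell_p$ sum and apply Jensen's inequality. This gives

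$$\mathbb E\Lambda_t\le\mathbb E\|\nabla_t\|+\frac{2L\eta\sqrt d}{1-\beta}+2\sigma(1-\beta)^{1/2-1/p}.$$

Put $z=\alpha\mathbb A\|m_t\|$. The hypothesis on $\alpha$ now yields

$$\alpha\,\mathbb A\Lambda_t\le z+E+\Gamma,\qquad\Gamma:=2\sigma\alpha^{1-1/p}+\frac{2\alpha L\eta\sqrt d}{1-\beta}.$$

*Step 3: the upper bound.* From $h(s)\ge s/(1+s)$ we get $\|m_t\|^2\le\langle m_t,u_t\rangle(\Lambda_t+\|m_t\|)$. Cauchy–Schwarz then gives $z^2\le W(2z+E+\Gamma)$. As $E\le W$, it follows that $z\le3W+\Gamma$. Hence $\mathbb A\|\nabla_t\|\le4W+\Gamma$, which implies (a).

*Step 4: the lower bound.* Set aside a smallest group. Give each of the other $n\ge d/2$ coordinates the same input

$$g_{t,i}=M(I_t-\rho\alpha/2),\qquad\rho=120^{-4},\qquad M=\frac{\sigma}{\sqrt n\,\alpha^{1/p}},$$

with $I_t$ as in App. A.3. Assumption 2 holds, and these coordinates have mean $\mu_i=M\rho\alpha/2$.

They share one buffer and one scale. The scale is always at least $M\rho\alpha/2$, and both quantities approach their stationary versions uniformly. The ergodic theorem therefore applies as before. In stationarity the buffer is $M(Z-\rho/2)$, and the scale is $M\tilde\lambda$ with $\mathbb E\tilde\lambda^2=\mathbb E(I_t-\rho\alpha/2)^2\le\rho$. The update of each such coordinate satisfies

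$$u_i\le-\frac{\rho/4}{\tilde\lambda+\rho/4}+2\cdot\mathbf 1\{Z>\rho/4\}.$$

Apply Jensen's inequality to the first term. For the second, apply Markov's inequality to $Z^{1/4}$ and use (16). The result is

$$\mathbb Eu_i\le-\frac{\sqrt\rho}5+12\rho^{3/4}=-\frac{\sqrt\rho}{10}.$$

In the group set aside, give one coordinate the noiseless gradient $\mu_0=n\mu_i\sqrt\rho/20$, and give the others gradient zero. The update of that coordinate is a constant no larger than $1$. Hence

$$\mathbb E\langle\mu,u\rangle\le\mu_0-n\mu_i\sqrt\rho/10<0.$$

Since $\|\mu\|\ge\mu_0\ge c\sqrt d\,\sigma\alpha^{1-1/p}$, Lemma 6 proves (b). □
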